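# Tight Lower Bounds for Learning Norm-Bounded Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Klivans and Koehler showed that the structure of a Restricted Boltzmann Machine (RBM) can be learned in time $n^{O(\lambda_2\log(\lambda_1\lambda_2/\eta))}$. Here $\lambda_1$ and $\lambda_2$ bound the $\ell_1$ norms into visible and hidden units, and $\eta$ is the strength of the dependencies to be detected. We show that this exponent is optimal up to a constant factor, jointly in all three parameters. The bound holds for all algorithms under the hardness of sparse parity with noise, and unconditionally for statistical query algorithms. It includes Dobrushin's regime, where we also prove an $n^{\Omega(\log n)}$ lower bound for learning in total variation. It also includes arbitrarily small constant $\lambda_1$, where no parity of the required length can be planted on the visible units. There we hide the parity in the phases of mean-field blocks. As a consequence, detecting an edge of inverse-polynomial strength goes from quasi-polynomial time to $2^{n^{\Omega(1)}}$ time as the spectral norm of the absolute weights crosses 1.

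## 1 Introduction

The difficulty of learning a graphical model depends heavily on whether all of its variables are observed. A fully observed Ising model can be learned in polynomial time if the $\ell_1$ norm of the weights into each node is bounded [KM17]. Latent variables create higher-order interactions, and these can encode hard problems such as sparse parity with noise [BKM19].

We study Restricted Boltzmann Machines, in which visible spins $X\in\{\pm1\}^n$ interact with a layer of hidden spins through a weight matrix $W$. With $\phi=\log\cosh$, the law of the visible spins is
$$
P(x)\propto\exp\Big(\langle b^{(1)},x\rangle+\sum_j\phi\Big(b^{(2)}_j+\sum_iW_{ij}x_i\Big)\Big).
$$
We call the exponent the *potential*, and identify a hidden unit with its term in the potential. The learner receives i.i.d. samples of $X$.

Goel, Klivans and Koehler [GKK20] observed that the optimal predictor of one visible spin from the others is a two-layer network. By approximating this network with a polynomial, they obtained a structure learning algorithm with runtime $n^{O(D)}$, where
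$$
D=\lambda_2\log(\lambda_1\lambda_2/\eta).
$$
They gave two lower bounds for RBMs. For $\lambda_2\le2$, the exponent is at least of order $\log(\lambda_1/\eta)/\log\log(\lambda_1/\eta)$. For statistical query (SQ) algorithms, and with $\lambda_1$ polynomially large, it is at least $\lambda_2^{\epsilon}$ for some $\epsilon>0$.

These bounds leave three possible improvements open. The dependence on $\lambda_2$ could be sublinear. The two factors of $D$ could add instead of multiplying. Finally, $\lambda_2$ could be irrelevant when $\lambda_1$ is a small constant, as the fully observed case might suggest.

In this paper we rule out all three. We first give an exact representation of noisy parities by RBMs with small weights, which settles the problem for $\lambda_1\ge\lambda_2$ and for constant $\lambda_2$ (Section 2). The remaining range requires a different kind of hard instance (Section 3).

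## 2 Optimality of the Runtime Exponent

**The learning problem.** We use the setting of [GKK20, Theorem 12].

**Definition 1.** An RBM is *$(\lambda_1,\lambda_2)$-bounded* if $\sum_j|\tanh W_{ij}|+|b_i^{(1)}|\le\lambda_1$ for every $i$ and $\sum_i|W_{ij}|\le\lambda_2$ for every $j$.

**Definition 2.** In *edge testing* we are given two visible units $i,i'$. We must distinguish, with probability at least $0.9$, the case that they share no hidden neighbor from the case that $I(X_i;X_{i'}\mid X_{\sim i,i'})\ge\eta$.

Their algorithm solves edge testing in time $n^{O(D)}$, and recovers the structure by testing every pair. We also use their hardness assumption, fixing the noise rate at $1/4$. Write $\chi_S(z)=\prod_{a\in S}z_a$.

**Assumption 1** (Sparse parity with noise). Let $k=k(N)\le\sqrt N$. Consider samples $(z,y)$ with $z$ uniform on $\{\pm1\}^N$ and $y\in\{\pm1\}$. Distinguishing $\mathbb E[y\mid z]=0$ from $\mathbb E[y\mid z]=\frac12\chi_S(z)$, for an unknown $S$ of size $k$, requires time $N^{\Omega(k)}$.

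Throughout, $\gamma\in(0,1]$ is fixed and $n$ is large. The constants $c,C$ and those hidden in asymptotic notation may depend on $\gamma$.

**A matching lower bound.** Our main result is the following.

**Theorem 1.** *Suppose $\lambda_1,\lambda_2\ge\gamma$, $\eta\le1/8$, $\lambda_1/\eta\ge(2+\lambda_2)^C$ and $D\le n^c$. Under Assumption 1, edge testing in $(\lambda_1,\lambda_2)$-bounded RBMs requires time $n^{\Omega(D)}$, regardless of the number of samples. Unconditionally, an SQ algorithm with tolerance $n^{-cD}$ needs at least $n^{cD}$ queries.*

For any fixed $\lambda_1,\lambda_2\ge\gamma$, the theorem covers all sufficiently small constant $\eta$. It also allows all three parameters to vary with $n$. The same bound follows for the two-layer networks of [GKK20, Theorem 2], so the exponent of that result is optimal too (Corollary 2).

**Exact parities with small weights.** The main obstacle to embedding a parity is that a hidden unit of degree $k$ also creates interactions of every lower order. Any of these which survive reveal the secret. Cancelling them one monomial at a time, as in [BKM19], takes exponentially many units. We cancel all of them with $k$ further units.

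**Theorem 2** (Informal version of Theorem 6). *A parity on $k$ bits with bias $e^{-5k/\lambda}/(k+1)$ is exactly the visible law of a $(2\lambda,\lambda)$-bounded RBM with $2k$ hidden units. The same holds for every exchangeable distribution whose density is this close to uniform.*

The proof starts from $2k$ affine functions whose values are the same at every point of the hypercube, up to order. The corresponding hidden units have a constant total potential. We then move the biases of $k$ of them to create the parity.

**Distribution learning.** We say that an algorithm *learns in total variation* if, with probability $0.9$, it outputs an evaluator for an unnormalized density within total variation distance $0.1$ of the visible law. The time to run the evaluator counts toward the runtime.

**Theorem 3.** *Let $\gamma\le\lambda_2\le n^c$. Under Assumption 1, learning $(\gamma,\lambda_2)$-bounded RBMs in total variation requires time $n^{\Omega(\lambda_2\log n)}$.*

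In particular, $n^{\Omega(\log n)}$ time is needed when both norms are arbitrarily small constants, well inside Dobrushin's uniqueness regime.

## 3 RBMs with Weak Visible Units

Suppose $\lambda_1\le1/2$. Given the hidden layer, the visible spins are independent with means at most $\lambda_1$ in absolute value. Hence
$$
|\mathbb E\chi_S(X)|\le2^{-|S|}\quad\text{for every }S.
$$
A noisy parity of visible units therefore has length $O(\log(1/\eta))$, however large $\lambda_2$ is. No direct embedding can prove Theorem 1 in this range.

We instead represent each bit by a block of weak visible units just past its phase transition. The sign of the block's magnetization can be read almost without error, although each individual spin is nearly uniform. Let $\|W\|_{\rm abs}$ denote the spectral norm of the matrix $(|W_{ij}|)$.

**Theorem 4** (Informal version of Theorem 7). *For $q\le k$, a $k$-sparse parity with bias $k^{-O(1)}e^{-O(q)}$ can be hidden in the block magnetizations of a $(\gamma,O(k/q))$-bounded RBM with $\|W\|_{\rm abs}\le1+\gamma$. Samples from this RBM can be simulated from noisy parity samples in polynomial time.*

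The construction has three steps.

1. Two label units are coupled through an antiperiodic function of the total magnetization of the secret blocks.
2. Further hidden units cancel the effect of this coupling on the blocks, at the cost of a convex quadratic. We then complete this quadratic to one which treats all blocks alike.
3. The label correlation now depends on the fluctuations of the secret blocks, which the reduction cannot identify. We reproduce this dependence by randomly flipping bits of the parity sample.

The spectral bound in Theorem 4 cannot be lowered past 1.

**Theorem 5.** *If $\|W\|_{\rm abs}\le1-\gamma$, edge testing can be done in time $n^{O(\log^2((2+\lambda_1)/\eta))}$, for every $\lambda_2$. Under Assumption 1, for RBMs with $\|W\|_{\rm abs}\le1+\gamma$ and $\lambda_1=\gamma$, both edge testing with $\eta=1/n$ and learning in total variation require time $2^{n^{\Omega(1)}}$.*

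The upper bound is a routine modification of the analysis in [GKK20], included to locate the threshold.

## 4 Discussion: Comparison to Prior Work on Hardness and Representation

The reduction from sparse parity to RBMs originates in [BKM19], which gives a lower bound in terms of hidden degree. The bounds of [GKK20] are, to our knowledge, the best previously published ones in terms of $(\lambda_1,\lambda_2,\eta)$. Moitra, Mossel and Sandon [MMS21] construct high-temperature parity gadgets with exponentially small bias. They work in the larger class of censored Markov random fields, where hidden nodes may be adjacent.

Martens et al. [MCPZ13] approximate exchangeable distributions using $k^2+1$ hidden units, and Gu, Huang and Yang [GHY19] reduce this to $2k+1$. These constructions are approximate and use large weights. Theorem 2 is exact and allows any norm bound. Exactness matters here because the learner may use $n^{\Omega(k)}$ samples.

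Encoding bits by phases is a standard idea in hardness of counting [Sly10]. Blanca et al. [BCSV20] use phase transitions to prove hardness of identity testing for RBMs. Alternating sums of shifted sigmoids appear in the SQ lower bounds of Song et al. [SVWX17], and our SQ bound uses the Parseval argument of [BFJ+94].

Two limits on our results should be noted. First, we do not determine how the constant in the exponent depends on $\gamma$. Second, the two constructions differ in which neighbors are strong. In the instances of Section 2, every pair of neighbors has conditional mutual information at least $\eta$, so the lower bound also applies to structure recovery under that promise. The instances of Section 3 contain weak neighbors as well. For them, the bound concerns the pairwise test of Definition 2.

## Appendix A. Outline of the Appendix

**Appendix B. Exact Parities with Small Weights.** We prove the cancellation identity, and then show that the perturbed potential still factors into hidden units.

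**Appendix C. Hiding a Parity in Block Magnetizations.** We prove an approximation lemma, build the label coupling, assemble the RBM, and simulate its samples.

**Appendix D. Computational Lower Bounds.** We deduce Theorems 1 and 3 and the lower bound in Theorem 5.

**Appendix E. Learning below the Spectral Threshold.** We prove the upper bound in Theorem 5.

Both constructions produce the following object.

**Definition 3.** An *$(N,k,\theta)$-embedding* consists of RBMs $P_0$ and $P_S$, for $S\subseteq[N]$ of size $k$, on visible units $(X,Y,Y')$ with $Y,Y'\in\{\pm1\}$. They must satisfy:

1. In $P_0$, the units $Y,Y'$ are isolated and unbiased. The potential of $P_0$ can be evaluated in time $\mathrm{poly}(N)$.
2. In $P_S$, each of $Y,Y'$ is unbiased given $X$, and $\mathbb E[YY'\psi_S(X)]\ge\theta$ for some function $\psi_S$ with $|\psi_S|\le1$.
3. A single $\mathrm{poly}(N)$-time randomized map sends a uniform sample $(z,y)$ to a sample of $P_0$, and a noisy parity sample with secret $S$ to a sample of $P_S$. In both cases the total variation error is at most $N^{-k}$.

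All our RBMs satisfy the $\lambda_1$ bound with $|W_{ij}|$ in place of $|\tanh W_{ij}|$.

## Appendix B. Exact Parities with Small Weights

### B.1 A cancellation identity

For $x\in\{\pm1\}^k$, let $\xi_i=(1+x_i)/2$ and $p(x)=\sum_i\xi_i$. Define the affine functions
$$
\ell_i(x)=-k+\tfrac12+\sum_{l<i}\xi_l+(2k-i)(1-\xi_i),\qquad 1\le i\le k.
$$

**Lemma 1.** *For every $x$, the numbers $\ell_1(x),\dots,\ell_k(x)$ and $p(x)-j+\frac12$, $1\le j\le k$, form a permutation of $\pm\frac12,\pm\frac32,\dots,\pm(k-\frac12)$.*

*Proof.* List these $2k$ half-integers in increasing order. At step $i=1,\dots,k$, remove the smallest remaining number if $\xi_i=1$, and the largest otherwise. Before step $i$, the smallest is $-k+\frac12+\sum_{l<i}\xi_l$ and the largest exceeds it by $2k-i$. So step $i$ removes $\ell_i(x)$. The numbers left at the end are $p(x)-k+\frac12,\dots,p(x)-\frac12$. ∎

For $\omega>0$, put $Z(u)=\prod_{j=1}^k\cosh\omega(u-j+\frac12)$. By Lemma 1,
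$$
Z(p(x))\prod_{i=1}^k\cosh\omega\ell_i(x)\quad\text{does not depend on }x.\tag{1}
$$

### B.2 Moving the biases

**Lemma 2.** *Suppose $f$ is real and $|f(p)|\le e^{-5/\omega}/(k+1)$ for $p=0,\dots,k$. Then there are $A>0$ and real $b_1,\dots,b_k$ such that*
$$
A\prod_{j=1}^k\cosh\omega(p-b_j)=(1+f(p))Z(p),\qquad p=0,\dots,k.
$$

*Proof.* The required values are interpolated by
$$
Q(u)=Z(u)+\sum_{p=0}^kf(p)Z(p)\prod_{r\ne p}\frac{\sinh\omega(u-r)}{\sinh\omega(p-r)},
$$
where $r$ ranges over $\{0,\dots,k\}$. We locate the zeros of $Q$ using the real function
$$
Q^*(v)=i^{-k}Q\Big(v+\frac{i\pi}{2\omega}\Big)=\prod_{j=1}^k\sinh\omega(v-j+\tfrac12)+\sum_{p=0}^kf(p)Z(p)\prod_{r\ne p}\frac{\cosh\omega(v-r)}{\sinh\omega(p-r)}.
$$
At $v=l\in\{0,\dots,k\}$, the first term has sign $(-1)^{k-l}$. The ratio of the $p$-th summand to that term has absolute value at most $|f(p)|\,\alpha_p\alpha_{k-p}\beta_l\beta_{k-l}$, where
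$$
\alpha_m=\prod_{j=1}^m\frac{\cosh\omega(j-\frac12)}{\sinh\omega j},\qquad
\beta_m=\prod_{j=1}^m\frac{\cosh\omega j}{\sinh\omega(j-\frac12)}.
$$
With $a=e^{-\omega}$, the $j$-th factors of these products are
$$
a^{1/2}\frac{1+a^{2j-1}}{1-a^{2j}}\qquad\text{and}\qquad a^{-1/2}\frac{1+a^{2j}}{1-a^{2j-1}}.
$$
There are $k$ factors of each kind, so the powers $a^{\pm1/2}$ cancel. Therefore
$$
\log(\alpha_p\alpha_{k-p}\beta_l\beta_{k-l})\le2\sum_{m\ge1}\log\frac{1+a^m}{1-a^m}
=\sum_{r\ge1\text{ odd}}\frac4{r(e^{r\omega}-1)}\le\frac{\pi^2}{2\omega}<\frac5\omega.
$$
So the first term determines the sign of $Q^*(l)$, and $Q^*$ has a zero $b_j\in(j-1,j)$ for each $j=1,\dots,k$.

The function $e^{k\omega u}Q(u)$ is a polynomial of degree at most $k$ in $e^{2\omega u}$, and we have found $k$ distinct roots $-e^{2\omega b_j}$. Hence $Q(u)=A\prod_j\cosh\omega(u-b_j)$. Finally, $A>0$ because $Q(0)>0$. ∎

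**Theorem 6.** *Let $\lambda>0$ and $|f|\le e^{-5k/\lambda}/(k+1)$. The distribution on $\{\pm1\}^k$ proportional to $1+f(p(x))$ is the visible law of a $(2\lambda,\lambda)$-bounded RBM with $2k$ hidden units and no visible biases.*

*Proof.* Take $\omega=\lambda/k$. Use the units $\phi(\omega\ell_i(x))$ and $\phi(\omega(p(x)-b_j))$, with $b_j$ from Lemma 2. By (1), the visible law is the desired one.

Units of the first kind have norm $\frac\omega2((i-1)+(2k-i))<\lambda$, and those of the second kind have norm $\lambda/2$. Visible unit $i$ has norm $\frac\omega2((2k-i)+(k-i)+k)<2\lambda$. ∎

**Corollary 1.** *Let $\lambda=\min(\lambda_1/2,\lambda_2)$ and $0<\theta\le1/2$. If $k\le N$ and*
$$
k+2\le\frac\lambda6\log\frac{\lambda_1}{8\lambda(1+\lambda)\theta},
$$
*then there is an $(N,k,\theta)$-embedding into $(\lambda_1,\lambda_2)$-bounded RBMs with $N+2$ visible units.*

*Proof.* Let $P_0$ be uniform, and let $P_S(x,y,y')\propto1+\theta yy'\chi_S(x)$. Put $K=k+2$ and $R=\lfloor\lambda_1/(2\lambda)\rfloor\ge\lambda_1/(4\lambda)$. Define $\theta'=\tanh(R^{-1}\tanh^{-1}\theta)$. Then
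$$
\theta'\le\frac{8\lambda\theta}{\lambda_1}\le\frac{e^{-6K/\lambda}}{1+\lambda}\le\frac{e^{-5K/\lambda}}{K+1}.
$$
Theorem 6 represents the $K$-bit parity with bias $\theta'$. Taking $R$ copies of its hidden layer multiplies the potential by $R$. This gives $P_S$ with norms at most $(2R\lambda,\lambda)$.

To simulate a sample from $(z,y^0)$, output $x=z$, a uniform $y$, and $y'=yy^0\sigma$. Here $\sigma$ is an independent sign with mean $2\theta$. ∎

## Appendix C. Hiding a Parity in Block Magnetizations

The goal of this section is the following result.

**Theorem 7.** *There is a constant $C_1$ such that the following holds for all integers $k\ge2$, $1\le q\le k$ and $N\ge k^{C_1}$. There is an $(N,k,\theta)$-embedding with*
$$
\theta=k^{-C_1}e^{-20q}
$$
*into $(\gamma,C_1k/q)$-bounded RBMs with $O(N^6)$ units and $\|W\|_{\rm abs}\le1+\gamma$.*

We will use two elementary bounds: if $|\operatorname{Im}z|\le\pi/4$, then
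$$
|\tanh z|\le1,\qquad|\operatorname{sech}^2z|\le2\operatorname{sech}^2(\operatorname{Re}z).\tag{2}
$$

### C.1 Approximating an analytic function plus a quadratic

Hidden units enter the potential with coefficient exactly one. The next lemma shows that choosing their biases is enough, once a large quadratic is added to the target.

**Lemma 3.** *Let $0<\tau\le1$ and $T,\rho\ge1$. Suppose $f$ is analytic on $|\operatorname{Im}u|<\pi/\tau$, is real on $\mathbb R$, and satisfies $|f'|\le\rho$ on this strip. Then there are $r=O(\rho(T+\rho/\tau))$ real numbers $b_j$, and an affine function $A$ with $|A'|\le r+\rho$, such that*
$$
A(u)+\sum_j\phi(\tau(u-b_j))=\rho\tau u^2+f(u)+O(T^2e^{-\rho})\qquad\text{for }u\in[-T,T].
$$

*Proof.* Put $h=\pi/(2\tau)$, and define
$$
\Theta(v)=\rho v+\frac{f(v+ih)-f(v-ih)}{2\pi i},\qquad K_u(v)=\tau^2\operatorname{sech}^2\tau(u-v).
$$
The function $\Theta$ is analytic for $|\operatorname{Im}v|<h$, is real on $\mathbb R$, and satisfies $|\Theta'-\rho|\le\rho/2$. In particular it is an increasing bijection of $\mathbb R$. Set $b_j=\Theta^{-1}(j)$ for $j\in\mathbb Z$. Poisson summation gives
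$$
\sum_{j\in\mathbb Z}K_u(b_j)=\sum_{l\in\mathbb Z}\int_{\mathbb R}K_u(v)\Theta'(v)e^{2\pi il\Theta(v)}\,dv.
$$

We first evaluate the term $l=0$. Integrate $\tau^2f'(\zeta)/\sinh^2\tau(\zeta-u)$ around the strip $|\operatorname{Im}\zeta|\le h$. The only pole is at $u$, with residue $f''(u)$. On the boundary we have $\sinh^2(a\pm i\pi/2)=-\cosh^2a$. Hence $\int K_u(\Theta'-\rho)=f''(u)$. Since $\int K_u=2\tau$, this term equals $2\rho\tau+f''(u)$.

For $l\ne0$, move the contour to $\operatorname{Im}v=\operatorname{sgn}(l)/2$. There $\operatorname{sgn}(l)\operatorname{Im}\Theta\ge\rho/4$. By (2), the term is $O(\rho e^{-\pi|l|\rho/2})$, so these terms sum to $O(e^{-\rho})$.

Now keep only the points with $|b_j|\le T+\rho/\tau$. Consecutive points are at least $2/(3\rho)$ apart, which gives the bound on $r$. For $|u|\le T$, the discarded points contribute $O(\rho e^{-2\rho})$.

The second derivatives of the two sides of the claim thus differ by $O(e^{-\rho})$. Choose $A$ to match the values and first derivatives at $0$, and integrate twice. ∎

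### C.2 Coupling the labels

Set
$$
t=\tfrac14\log(1+1/q)\in\Big[\frac1{8q},\frac1{4q}\Big],\qquad\Omega=\Big\{u:|\operatorname{Im}u|<\frac{\pi}{4t}\Big\}.
$$
The strip $\Omega$ contains the closed unit disc around every real point.

**Lemma 4.** *There are $k^{O(1)}$ units of the form $\phi(t(u-2j)+wy+w'y')$, with $\sum(|w|+|w'|)\le\gamma/4$, whose total potential has the form $U(u)+yy'\widetilde G(u)$. There is also an explicit function $G$ such that:*

*(a) $U,\widetilde G,G$ are analytic on $\Omega$ and real on $\mathbb R$. On $\Omega$ we have $|G|,|\widetilde G|\le1/5$ and $|U'|,|\widetilde G'|\le k^{O(1)}$.*

*(b) $G(u+2)=-G(u)$, and $G(\zeta)\ge k^{-O(1)}e^{-20q}$ for $\zeta\in[-\frac12,\frac12]$.*

*(c) $|\widetilde G(\zeta-2j)-G(\zeta-2j)|\le|\zeta|^{2k}$ for $|\zeta|\le1$ and $j=0,\dots,k$.*

*Proof.* **Pairs of units.** For real $|s|\le1/4$, define
$$
g_s(u)=\operatorname{sgn}(s)\log(1+|s|\operatorname{sech}^2tu).
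$$
Let $w\ge0$ satisfy $\sinh^22w=|s|$. Since $\cosh(a+b)\cosh(a-b)=\cosh^2a+\sinh^2b$, the two units $\phi(tu\pm w(y+\operatorname{sgn}(s)y'))$ have total potential
$$
2\phi(tu)+\tfrac12g_{|s|}(u)+\tfrac12yy'g_s(u).
$$
We call this a *pair with parameter $s$*. Its label weights sum to $4w\le2\sqrt{|s|}$. By (2), on $\Omega$ we have
$$
|g_s(u)|\le4|s|\operatorname{sech}^2(t\operatorname{Re}u),\qquad|g_s(u)-s\operatorname{sech}^2tu|\le4s^2.\tag{3}
$$

**The antiperiodic function.** Let $J=k^{C_0}$, where $C_0$ is a large integer chosen below. Fix $w=\gamma/(100J)$ and $s=\sinh^22w$, and define
$$
G(u)=\tfrac12\sum_{j\in\mathbb Z}(-1)^jg_s(u-2j).
$$
Clearly $G(u+2)=-G(u)$. By (3), $\sum_j|g_s(u-2j)|\le4s(1+1/t)\le1/50$ on $\Omega$.

The function $g_s$ is the second difference of $\phi(tu)$ with step $2w/t$. The Fourier transform of $t^2\operatorname{sech}^2tu$ is $\pi\xi/\sinh(\pi\xi/2t)$. Therefore
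$$
\widehat g_s(\xi)=\frac{4\pi\sin^2(w\xi/t)}{\xi\sinh(\pi\xi/2t)},\qquad
G(u)=\frac12\sum_{r\ge1\text{ odd}}\widehat g_s(\pi r/2)\cos(\pi ru/2),
$$
where the second formula is Poisson summation. Since $t\le1/4$, we have $0\le\widehat g_s(\pi r/2)\le re^{-(r-1)\pi^2}\widehat g_s(\pi/2)$. For $\zeta\in[-\frac12,\frac12]$ the first term dominates. Using $w\le t$, we get
$$
G(\zeta)\ge\tfrac14\widehat g_s(\pi/2)\ge4(w/t)^2e^{-\pi^2/(4t)}\ge w^2e^{-20q}.
$$
This proves (b).

**Truncation.** For each $|j|\le J$, use a pair with parameter $(-1)^js$ centered at $2j$. Their label weights sum to $4w(2J+1)\le\gamma/8$. The omitted tail is
$$
R(u)=\sum_{|j|>J}(-1)^jg_s(u-2j).
$$
By (3), it is $O(e^{-J/(4k)})$ for $u\in\Omega$ with $|\operatorname{Re}u|\le2k+1$.

**Correcting the tail.** Let $\mathcal JF$ be the vector of Taylor coefficients of $F$ of orders $0,\dots,2k-1$ at the points $0,-2,\dots,-2k$. Put $M=(2k+1)(k+1)$. For $d\in\mathbb R^M$ with small entries, define
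$$
\Gamma_d(u)=\sum_{i=1}^Mg_{d_i}(u-2i),\qquad Ad=\mathcal J\Big(\sum_{i=1}^Md_i\operatorname{sech}^2t(u-2i)\Big).
$$
We will solve $\mathcal J\Gamma_d=\mathcal JR$.

The linear map $A$ is onto. Indeed, in the variable $z=e^{2tu}$, the constant $1$ and the functions $\tanh t(u-2i)$ span all rational functions $p(z)/\prod_i(z+e^{4ti})$ with $\deg p\le M$. Hermite interpolation prescribes $2k+1$ Taylor coefficients at each of the $k+1$ points. Differentiating in $u$ gives surjectivity.

Divide each row of $A$ of order $r$ by $t^r$. The entries become rational numbers of $k^{O(1)}$ bits, because they are polynomials in
$$
\tanh(2tl)=\frac{(q+1)^l-q^l}{(q+1)^l+q^l},\qquad l\le M+k.
$$
By Cramer's rule, $A$ has a right inverse $B$ with $\|B\|_{\infty\to\infty}\le K$, where $K=\exp(k^{O(1)})$ does not depend on $J$.

Cauchy's estimates and (3) give
$$
\|\mathcal J\Gamma_d-Ad\|_\infty\le4M\|d\|_\infty^2,\qquad\varepsilon:=\|\mathcal JR\|_\infty=O(e^{-J/(4k)}).
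$$
Choose $C_0$ so large that $16MK^2\varepsilon\le1$ and $2M\sqrt{2K\varepsilon}\le\gamma/8$. Then the continuous map
$$
\alpha\mapsto\mathcal JR+\alpha-\mathcal J\Gamma_{B\alpha}
$$
preserves the cube $\|\alpha\|_\infty\le2\varepsilon$. Brouwer's theorem gives a fixed point, and $d=B\alpha$ solves $\mathcal J\Gamma_d=\mathcal JR$ with $\|d\|_\infty\le2K\varepsilon$.

Add a pair with parameter $d_i$ centered at $2i$, for each $i$. These add at most $\gamma/8$ to the label weights. The coefficient of $yy'$ becomes
$$
\widetilde G=G+\tfrac12(\Gamma_d-R).
$$
By (3), $|\Gamma_d|\le4M\|d\|_\infty\le1/50$ on $\Omega$, so $|\widetilde G|\le1/5$. The derivative bounds in (a) follow from (2), since $U\pm\widetilde G$ are sums of $k^{O(1)}$ real translates of $\phi(tu)$. Finally, $\widetilde G-G$ is bounded by $1$ and vanishes to order $2k$ at each point $-2j$. The Schwarz lemma gives (c). ∎

### C.3 Assembling the RBM

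We take $C_1$ large, so that $N$ exceeds all the constants and fixed powers of $k$ which appear below.

**Blocks.** Set
$$
\kappa=\lceil8/\gamma^2\rceil,\qquad\Lambda=\sqrt{(1+\gamma)\kappa},\qquad L=\kappa N^5.
$$
A *block* consists of $L$ visible units and $L/\kappa$ hidden units, completely connected with weight $\Lambda/L$ and with no biases. Its visible norm is $\Lambda/\kappa\le\gamma/2$, its hidden norm is $\Lambda$, and its spectral norm is $\sqrt{1+\gamma}$. Its potential is $(L/\kappa)\phi(\Lambda m)$, where $m$ is the average visible spin.

Consider the even function
$$
\Psi(m)=\kappa^{-1}\phi(\Lambda m)-\int_0^m\tanh^{-1}(r)\,dr.
$$
On $[0,1)$, the derivative $\Psi'$ is strictly concave, vanishes at $0$, has slope $\gamma$ there, and tends to $-\infty$ at $1$. It therefore has a unique positive zero $\mu$, and $\Psi''(\mu)<0$. By compactness,
$$
\Psi(m)\le\Psi(\mu)-c(|m|-\mu)^2\qquad\text{on }[-1,1].
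$$

Write $v=m/\mu$ and $\tau=4t$. Define a symmetric law on one block by
$$
\nu(x)\propto\exp\big((L/\kappa)\phi(\Lambda m)+kN\tau v^2\big).
$$
The second term changes probabilities by a factor of at most $e^{kN/\mu^2}$. The entropy bounds on binomial coefficients then give
$$
\nu\Big(\big||v|-1\big|>\frac1{2N}\Big)\le O(L^2)\exp\Big(\frac{kN}{\mu^2}-\frac{c\mu^2L}{4N^2}\Big)\le e^{-N^2}.\tag{4}
$$

**The model $P_S$.** Take $N$ blocks, with normalized magnetizations $v_1,\dots,v_N$, and two further visible units $Y,Y'$. Put
$$
u=\sum_{a\in S}(v_a-1).
$$
Add the units of Lemma 4. Then add units from Lemma 3, with $\rho=N$ and $T=2k/\mu$, in three ways.

1. Apply the lemma to the variable $u$ with $f=-U-\phi\circ\widetilde G$. Its hypotheses hold by Lemma 4(a).
2. For each pair $a<b$ in $S$, apply it to $v_a-v_b$ with $f=0$.
3. For each $a\notin S$, apply it $k$ times to $v_a$ with $f=0$.

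Use visible biases to supply the affine terms of Lemma 3, and to replace $N\tau u^2$ by $N\tau(\sum_{a\in S}v_a)^2$. Now
$$
\Big(\sum_{a\in S}v_a\Big)^2+\sum_{a<b\in S}(v_a-v_b)^2=k\sum_{a\in S}v_a^2.
$$
So the quadratic terms add up to $kN\tau\sum_{a=1}^Nv_a^2$, which does not depend on $S$. The terms $U(u)$ cancel, leaving $yy'\widetilde G(u)-\phi(\widetilde G(u))$. The total error in the potential is $O(e^{-N/2})$. Consequently
$$
P_S(x,y,y')=\big(1+O(e^{-N/2})\big)\,\nu^{\otimes N}(x)\,\frac{1+yy'\tanh\widetilde G(u)}4.\tag{5}
$$
The potential depends on the labels only through $yy'$, so each label is exactly unbiased given $X$.

**The model $P_0$.** Leave the labels isolated, and apply step 3 to every block. Then (5) holds with $\widetilde G$ replaced by $0$. With $f=0$ the biases in Lemma 3 are explicit, so this potential can be evaluated in polynomial time.

**Norms.** There are $O(k^2N^3)=O(N^4)$ hidden units outside the blocks. Each touches at most $k$ blocks, with weights $O(t/L)$.

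- Each such unit has norm $O(tk)+\gamma/4=O(k/q)$.
- These units and the visible biases add $O(N^4/L)=O(1/N)$ to the norm of each block spin. Each label has norm at most $\gamma/4$. Hence $\lambda_1\le\gamma$.
- The added weights into blocks have squared Frobenius norm $O(N^4k/L)=O(k/N)$. The label weights have Frobenius norm at most $\gamma/4$.

It follows that
$$
\|W\|_{\rm abs}\le\sqrt{1+\gamma}+\gamma/4+O(\sqrt{k/N})\le1+\gamma.
$$

### C.4 Simulating samples

Write $\tanh G(\zeta)=\sum_{r\ge0}h_r\zeta^r$. On the unit disc, $|\tanh G|\le\tan(1/5)<1/4$. Hence $|h_r|\le1/4$ for every $r$. Given a sample $(z^0,y^0)$ of the parity problem, proceed as follows.

1. For each $a\in[N]$, draw $\widetilde x_a\sim\nu$, and negate it if its sum is negative. Put $\delta_a=v(\widetilde x_a)-1$.
2. Draw $r\ge0$ with probability $2^{-r-1}$. Draw independent uniform $a_1,\dots,a_r\in[N]$ and $e_1,\dots,e_r\in\{0,1\}$.
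3. Obtain $z$ from $z^0$ by multiplying coordinate $a_i$ by $(-1)^{e_i}$, for each $i$. Put $x_a=z_a\widetilde x_a$ and $\epsilon_a=z_a\delta_a$.
4. If $|\delta_a|\le1/(2N)$ for all $a$, draw a sign $\sigma$ with mean
$$
2^{r+2}h_r\prod_{i=1}^r\big((-1)^{e_i}N\epsilon_{a_i}\big).
$$
This number lies in $[-1,1]$. Otherwise draw $\sigma$ uniformly.
5. Output $x$, a uniform sign $y$, and $y'=yy^0\sigma$.

The vector $z$ is uniform and independent of the choices in steps 1 and 2. Since $\nu$ is symmetric, $x\sim\nu^{\otimes N}$. If $y^0$ is uniform and independent of $z^0$, the labels are uniform and independent of $x$, as required for $P_0$.

Suppose instead that $\mathbb E[y^0\mid z^0]=\frac12\chi_S(z^0)$. We have
$$
\chi_S(z^0)=\chi_S(z)\prod_i(-1)^{e_i\mathbf 1[a_i\in S]}.
$$
For uniform $a$ and $e$, and fixed $z,\widetilde x$,
$$
\mathbb E_{a,e}\big[(-1)^eN\epsilon_a(-1)^{e\mathbf 1[a\in S]}\big]=\sum_{a\in S}\epsilon_a=:\zeta.
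$$
Condition on the event in step 4. There $|\zeta|\le k/(2N)$, and
$$
\mathbb E[yy'\mid z,\widetilde x]=\chi_S(z)\sum_rh_r\zeta^r=\chi_S(z)\tanh G(\zeta).\tag{6}
$$
Moreover $u=\zeta-2j$, where $j$ is the number of $a\in S$ with $z_a=-1$. By antiperiodicity, (6) equals $\tanh G(u)$. By Lemma 4(c), it differs from $\tanh\widetilde G(u)$ by at most $(k/2N)^{2k}\le(4N)^{-k}$.

The map runs in time $\mathrm{poly}(N)$ with exponentially small numerical error. Indeed, $\nu$ is exchangeable, so it can be sampled through its $L+1$ possible magnetizations. We may truncate $r$ at $N$, and compute the $h_r$ to $N^2$ bits from the series defining $G$. Together with (4) and (5), this bounds the total variation error by $N^{-k}$.

Finally, take $\psi_S(x)=\prod_{a\in S}\operatorname{sgn}(v_a)$, which equals $\chi_S(z)$ on the event in step 4. By (6) and Lemma 4(b),
$$
\mathbb E_{P_S}[YY'\psi_S(X)]\ge k^{-O(1)}e^{-20q}-2N^{-k}\ge k^{-C_1}e^{-20q}.
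$$
The last step uses $q\le k$ and $N\ge k^{C_1}$, with $C_1$ large. This proves Theorem 7. ∎

## Appendix D. Computational Lower Bounds

### D.1 From embeddings to hardness

**Lemma 5.** *Consider an $(N,k,\theta)$-embedding with $k\le\sqrt N$ and $k$ above a sufficiently large constant.*

*(a) Under Assumption 1, edge testing on these RBMs with $\eta\le\theta^2/2$ requires time $N^{\Omega(k)}$.*

*(b) An SQ algorithm for this test with tolerance $N^{-k/8}$ needs $\Omega(N^{k/4})$ queries.*

*(c) Suppose $\theta\ge N^{-O(1)}$. Under Assumption 1, learning the disjoint union of $\lceil100/\theta^2\rceil$ copies of these RBMs in total variation requires time $N^{\Omega(k)}$.*

*Proof.* (a) Under $P_S$, the labels are unbiased given $X$. Pinsker's inequality and Cauchy–Schwarz give
$$
I(Y;Y'\mid X)\ge\tfrac12\mathbb E\big[\mathbb E[YY'\mid X]^2\big]\ge\theta^2/2.
$$
Under $P_0$ they are isolated. A tester with runtime at most $N^{k/2}$ behaves the same on simulated and true samples, up to probability $N^{-k/2}$. It therefore solves the parity problem with $\mathrm{poly}(N)$ overhead.

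(b) Pull a query $g$, with $|g|\le1$, back through the simulation to a function $\bar g(z,y)$ with $|\bar g|\le1$. Then
$$
|\mathbb E_{P_S}g-\mathbb E_{P_0}g|\le\tfrac12\big|\mathbb E_{\rm unif}[\bar g(z,y)\,y\chi_S(z)]\big|+4N^{-k}.
$$
By Parseval's identity, this exceeds $N^{-k/8}$ for at most $N^{k/4}$ sets $S$. There are $\binom Nk\ge N^{k/2}$ sets in all. Answering every query according to $P_0$ gives the claim.

(c) Let $P$ and $Q$ be the products of the copies of $P_S$ and of $P_0$. Average $YY'\psi_S(X)$ over the copies. Hoeffding's inequality shows that $\mathrm{TV}(P,Q)\ge0.99$.

Run the learner on simulated samples, with a time cutoff, to obtain $\widehat P$. Draw a fresh sample $V$ from the same source and an independent $V'\sim Q$. Accept if
$$
\widehat P(V)/Q(V)>\widehat P(V')/Q(V').
$$
This comparison does not need normalizing constants. If the source is $Q$, symmetry bounds the acceptance probability by $1/2$.

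Suppose the source is $P$ and the learner succeeds. Normalize $\widehat P$, and let $A=\{\widehat P>Q\}$. Then $\widehat P(A)-Q(A)\ge0.89$, so $P(A)-Q(A)\ge0.79$. We accept with probability at least $P(A)(1-Q(A))\ge0.79$. Allowing for failure of the learner and simulation error, the acceptance probability is at least $0.7$. Repeating the test solves the parity problem. ∎

### D.2 Proofs of the main lower bounds

We pad with isolated visible units when an instance has fewer than $n$. We take $C$ large compared with $C_1$, and then take $c$ small.

*Proof of Theorem 1.* The hypotheses imply that $D$ exceeds any desired constant, and that $D\le2\lambda_2\log(\lambda_1/\eta)$.

Suppose first that $\lambda_1\ge\lambda_2$ or $\lambda_2\le C_1$. In Corollary 1 we then have $\lambda=\Theta(\lambda_2)$. Take $\theta=\sqrt{2\eta}$ and $N=n-2$. The hypotheses give
$$
\frac{\lambda_1}{8\lambda(1+\lambda)\theta}\ge\frac{\sqrt{\gamma\lambda_1/\eta}}{12(2+\lambda_2)^2}\ge(\lambda_1/\eta)^{1/4}.
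$$
So the corollary gives an embedding with $k=\Theta(D)$, and Lemma 5 applies.

Otherwise $\lambda_1<\lambda_2$ and $\lambda_2>C_1$. Then $1/\eta\ge(2+\lambda_2)^{C-1}$, and $D=\Theta(\lambda_2\log(1/\eta))$. Apply Theorem 7 with
$$
N=\Theta(n^{1/6}),\qquad q=\Big\lfloor\frac{\log(1/\eta)}{8(C_1+20)}\Big\rfloor,\qquad k=q\lfloor\lambda_2/C_1\rfloor=\Theta(D).
$$
The condition $N\ge k^{C_1}$ follows from $D\le n^c$. The RBMs are $(\gamma,\lambda_2)$-bounded, and
$$
\theta\ge\lambda_2^{-C_1}e^{-(C_1+20)q}\ge\eta^{1/4}.
$$
Thus $\theta^2/2\ge\eta$, and Lemma 5 applies again. ∎

*Proof of Theorem 3.* If $\lambda_2\le C_1$, use Corollary 1 with both norms equal to $\gamma$, with $N=\lfloor n^{1/3}\rfloor$ and $\theta=n^{-1/4}$. It allows $k=\Theta(\log n)$.

If $\lambda_2>C_1$, use Theorem 7 with
$$
N=\lfloor n^{1/12}\rfloor,\qquad q=\lfloor(\log n)/200\rfloor,\qquad k=q\lfloor\lambda_2/C_1\rfloor.
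$$
Then $\theta\ge n^{-1/5}$, and each copy has $O(\sqrt n)$ units.

In both cases $\lceil100/\theta^2\rceil$ copies fit within $n$ visible units, and $k=\Theta(\lambda_2\log n)$. Apply Lemma 5(c). ∎

*Proof of the lower bound in Theorem 5.* Take $\lambda_1=\gamma$ and $\lambda_2=n^{c'}$, for a sufficiently small $c'>0$. For edge testing take $\eta=1/n$. Both preceding proofs then use the instances of Theorem 7. These have $\|W\|_{\rm abs}\le1+\gamma$, which is preserved by disjoint unions. ∎

### D.3 Feedforward networks

Let $f_\beta(u)=\beta^{-1}\tanh^{-1}(\beta\tanh u)$. Theorem 1 of [GKK20] states that in any RBM, with $\beta_{ij}=|\tanh W_{ij}|$,
$$
\tanh^{-1}\mathbb E[X_i\mid X_{\sim i}]=b_i^{(1)}+\sum_j\tanh(W_{ij})\,f_{\beta_{ij}}\Big(b^{(2)}_j+\sum_{l\ne i}W_{lj}X_l\Big).\tag{7}
$$

**Corollary 2.** *Take parameters as in Theorem 1. Consider two-layer networks with activations $f_\beta$, inputs in $\{\pm1\}^n$, outer $\ell_1$ norm at most $\lambda_1$, and inner $\ell_1$ norms at most $\lambda_2$. Under Assumption 1, learning them to excess logistic loss $\eta/2$ requires time $n^{\Omega(D)}$.*

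*Proof.* In our instances, (7) expresses the logit of $Y$ given $(X,Y')$ as such a network. Under $P_0$, every predictor has loss at least $\log2$. Under $P_S$, the optimal loss is at most $\log2-\eta$.

The true logit lies in $[-\lambda_1,\lambda_1]$, so clipping the learned logit to this interval does not increase its expected loss. We can then estimate that loss to within $\eta/8$ from $e^{O(D)}$ samples. This distinguishes $P_0$ from $P_S$, which is what the proof of Lemma 5(a) rules out. ∎

## Appendix E. Learning below the Spectral Threshold

*Proof of the upper bound in Theorem 5.* The visible and hidden spins form an Ising model whose coupling matrix $A$ satisfies $\|A\|_{\rm abs}\le1-\gamma$. We first apply Dobrushin's comparison argument.

Couple optimally the Glauber dynamics for two external fields $h$ and $h'$. Let $p_i$ be the probability of disagreement at site $i$ under a stationary law of the coupled chain. Then
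$$
p_i\le\sum_j|A_{ij}|p_j+\tfrac12|h_i-h_i'|.
$$
So $\|p\|_2\le\|h-h'\|_2/(2\gamma)$, and the gradient of the log-partition function is $1/\gamma$-Lipschitz. It follows that
$$
\mathbb E e^{\langle a,X-\mathbb EX\rangle}\le e^{\|a\|_2^2/(2\gamma)}\qquad\text{for all }a.
$$
Each column of $W$ has Euclidean norm at most $1$. Thus each preactivation in (7) has the form $h+V$, where $h$ is its mean and $\mathbb E|V|^d\le O(d)^{d/2}$.

Put $F(v)=f_\beta(h+v)-f_\beta(h)$, so that $|F(v)|\le|v|$ on $\mathbb R$. Lemma 9 of [GKK20] gives a degree-$d$ polynomial $Q$ which approximates $F$ on $[-R,R]$ within $4R(1+2R)(1+1/(2R))^{-d}$. Take $R=C\sqrt d$, so that this error is $e^{-\Omega(\sqrt d)}$ for large $d$.

Outside $[-R,R]$, Chebyshev's growth bound gives $|Q(v)|+|F(v)|\le3R(2|v|/R)^d$. For large $C$ we have $\mathbb E(2|V|/R)^d\le e^{-d}$. Hence
$$
\mathbb E|F(V)-Q(V)|\le e^{-\Omega(\sqrt d)}.
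$$

Sum these approximations in (7), with $d=O(\log^2((2+\lambda_1)/\eta))$. The logit is then within $\eta/32$ in $L_1$ of a degree-$d$ polynomial in the visible spins. Its coefficients have $\ell_1$ norm $n^{O(d)}$. For the constant terms, we use $|\tanh(W_{ij})f_{\beta_{ij}}(h)|\le|W_{ij}|\le2|\tanh W_{ij}|$.

Now run the test of [GKK20] with this degree and norm constraint. That is, fit $X_i$ by $\ell_1$-constrained logistic regression, once with and once without $X_{i'}$, and compare the losses. The generalization bound [GKK20, Theorem 9] gives accuracy $\eta/16$ with $n^{O(d)}$ samples and time. If the units share no hidden neighbor, both losses are within $\eta/8$ of the optimum. If their conditional mutual information is at least $\eta$, the second loss exceeds the first by at least $7\eta/8$. Estimating both losses on fresh samples distinguishes the two cases. ∎
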